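\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\cost}{\mathcal{E}}
\newcommand{\fre}{\widehat{\partial}}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\Lip}{Lip}
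\DeclareMathOperator{\dist}{dist}

\title{Noised SGD Selects the Curves of Maximal Slope of Sliced Wasserstein and Other Non-Smooth Neural Network Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a generative Neural Network (NN) with the Sliced Wasserstein (SW) distance leads to a loss which is neither smooth nor Clarke regular. For such losses, Stochastic Gradient Descent (SGD) is known to approach the set of solutions of the Clarke differential inclusion as the step $\alpha$ decreases. This set is very large: it contains trajectories that follow ridges, and trajectories along which a collapsed generator stays collapsed forever. We determine which solutions remain when each iteration receives a Gaussian noise proportional to the step, at an arbitrarily small level. They are the curves of maximal slope, that is, the solutions of the inclusion for the limiting sub-differential, with no convex hull. More precisely, the trajectories stay close to the set of these curves outside an event of probability $e^{-c/\alpha}$, and conversely each of these curves is followed with probability $e^{-o(1/\alpha)}$. The result holds for all Lipschitz sample losses definable in an o-minimal structure. The data distribution is only subject to a moment condition, so that Gaussian inputs are allowed and the population loss need not be definable. The proof rests on a descent inequality over a bounded number of iterations, whose constants do not depend on the step and are uniform over data distributions.
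\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sliced Wasserstein Training and its Continuous-Time Limit}

The Sliced Wasserstein distance \citep{rabin} compares two probability measures by averaging the Wasserstein distances between their one-dimensional projections. Since these can be computed by sorting, SW is a convenient loss for generative models \citep{deshpande}. Each training iteration projects a generated batch and a data batch on a random direction, matches them in increasing order, and takes a gradient step on the cost of the matching. The expectation $F(u)$ of this cost is a non-smooth function of the network parameters $u$, for two reasons. Sorting creates concave kinks, and activations such as ReLU create kinks of both signs.

Building on \citet{bianchi}, \citet{tanguy} proved that as the learning rate goes to $0$, interpolated SGD trajectories for this loss approach the set of solutions of
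\begin{equation}\label{eqn:clarke_flow}
\dot u(s)\in-\partial_C F(u(s)),
\end{equation}
where $\partial_C$ is the Clarke sub-differential. The inclusion \eqref{eqn:clarke_flow} is the standard continuous-time model for non-smooth training. However, it may have many solutions from a given point, with very different behaviours. For instance, we shall see that a generator whose last layer is initialised at zero, with its bias at the data mean, is a Clarke critical point of the SW loss. The inclusion then allows training to start at once, to start after an arbitrary delay, or never to start. It is thus natural to ask which solutions SGD actually follows.

\subsection{Curves of Maximal Slope as an Alternative}

The Clarke sub-differential is the convex hull of a smaller set, the \textit{limiting} (or Mordukhovich) sub-differential $\partial_L F$. For example, at the origin $-|\cdot|$ has limiting sub-differential $\{-1,1\}$, whereas $|\cdot|$ has limiting sub-differential $[-1,1]$. The convex hull erases this difference between a ridge and a valley. Removing it gives the inclusion
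\begin{equation}\label{eqn:limiting_flow}
\dot u(s)\in-\partial_L F(u(s)).
\end{equation}
For our losses, the solutions of \eqref{eqn:limiting_flow} are the \textit{curves of maximal slope} of \citet{degiorgi}, taken with respect to the relaxed slope \citep{ags,rossi}. \citet{dil} call them curves of near-maximal slope. They are usually constructed by schemes which solve a minimisation problem at every step.

The two inclusions can differ for an open set of initial conditions, so the gap is not removed by a random initialisation. Consider $F(x,y)=-x(1+|y|)$ on $\R^2$. The axis $y=0$ is a valley for $x<0$ and a ridge for $x>0$. Every solution of \eqref{eqn:clarke_flow} started with $x<0$ and $x^2>(1+|y|)^2-1$ falls into the valley and slides to the origin. It may then follow the ridge for any length of time. Since $\partial_LF(x,0)=\{(-1,x),(-1,-x)\}$ for $x>0$, exactly two of these solutions satisfy \eqref{eqn:limiting_flow}, namely those which leave the ridge immediately.

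\subsection{Related Works}

The analysis of non-smooth stochastic algorithms through differential inclusions was developed by \citet{bhs}, and applied to NNs by \citet{davis} and \citet{boltepauwels}. Fixed steps are treated by \citet{bianchi}. For population losses, \citet{blp} show that the chain rule is preserved by expectations, and \citet{le} studies empirical sub-gradients of transport objectives. The limit dynamics in this line of work have a convex right-hand side, because a velocity is obtained as an average of nearby gradients. For the deterministic sub-gradient method on semi-algebraic functions, \citet{laisong} prove convergence of the iterates for steps of order $1/k$, and \citet{chzhen} obtain rates in terms of gradients along nearby strata.

A second line of work studies which critical points can attract the iterates. \citet{bhs_saddles} and \citet{ddj} prove that active strict saddles are avoided, under weak convexity or related regularity conditions. Without such conditions, \citet{schechtman} identified a further type of trap, the sharply repulsive critical points. \citet{lihu} show that Gaussian noise avoids them while bounded noise may not, and \citet{jli} studies attraction to non-minimising points. These results concern limit points of the iterates for a definable objective. Our question concerns whole trajectories, for a population loss which is in general not definable.

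In probability, selecting solutions of an ill-posed equation by a small noise is a classical problem, solved in dimension one by \citet{bafico}. For general measurable drifts, zero-noise limits are known to solve the convexified inclusion \citep{boq}. Large deviations are understood for random walks whose law jumps across a hyperplane \citep{dupuis}. The kinks of an NN loss are curved and meet in arbitrary codimension, and to our knowledge no selection principle was available in this setting.

\subsection{Contributions}

We study SGD with an additive Gaussian noise scaled by the learning rate, as in Section 4 of \citet{tanguy}. The noise level $a>0$ is fixed and arbitrary. We assume that the \textit{sample} loss is definable and Lipschitz, which covers SW with the usual activations. We need no Clarke regularity, genericity or Sard property, and the input measure need not be discrete.

\paragraph{Exact Description of the Selected Trajectories} Theorem~\ref{thm:selection} shows that interpolated trajectories concentrate exponentially fast on the solutions of \eqref{eqn:limiting_flow}. Theorem~\ref{thm:converse} is a lower bound on the probability of following any given curve. Together, they give our main result (Corollary~\ref{cor:main}): for a continuous curve $u$ starting in the support of the initialisation,
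\[
\Big(\forall\delta>0,\quad \lim_{\alpha\to0}\ \alpha\log\PP\big(\|u_\alpha-u\|_\infty<\delta\big)=0\Big)
\quad\Longleftrightarrow\quad u\text{ solves }\eqref{eqn:limiting_flow}.
\]
The curves of maximal slope thus form the smallest closed set on which noised SGD concentrates exponentially.

\paragraph{A Descent Inequality Without Convexification} The main tool is Theorem~\ref{thm:descent}. Over $N$ iterations, the expected loss decreases by at least $\alpha N(\lambda^2-\eps)$, where $\lambda$ is the infimum of the norms of limiting sub-gradients within distance $R\alpha$ of the current iterate. The constants $N$ and $R$ do not depend on $\alpha$, and depend on the data only through a moment bound. As consequences, SW training leaves the collapsed generator immediately, and long-run limits approach the set $\{0\in\partial_LF\}$.

\section{Noised Stochastic Gradient Descent with SW as Loss}\label{sec:setting}

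Let $T:\R^d\times\R^{d_x}\to\R^{d_y}$ be a network with parameters $u\in\R^d$, let $\mu_x$ be the law of its input and $\mu_y$ the data distribution. A sample $z=(X,Y,\theta)$ consists of two batches $X\sim\mu_x^{\otimes n}$, $Y\sim\mu_y^{\otimes n}$ and a uniform direction $\theta\in\mathbb S^{d_y-1}$, all independent. We denote its law by $\mu_z$. The SW sample loss and the population loss are
\begin{equation}\label{eqn:f}
f(u,z):=\min_{\sigma\in\mathfrak S_n}\frac1n\sum_{k=1}^n\big(\theta^\top T(u,x_k)-\theta^\top y_{\sigma(k)}\big)^2,
\qquad F(u):=\int f(u,z)\dd\mu_z(z).
\end{equation}
Let $\varphi$ be an \textit{almost-everywhere gradient} of $f$, meaning a Borel map with $\varphi(u,z)=\nabla_uf(u,z)$ for $(\mathrm{Lebesgue}\otimes\mu_z)$-almost every $(u,z)$. Given a step $\alpha>0$ and a noise level $a>0$, the scheme is
\begin{equation}\label{eqn:SGD}
u^{(t+1)}=u^{(t)}-\alpha\varphi(u^{(t)},z^{(t+1)})+\alpha a\,\xi^{(t+1)},
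\end{equation}
where $u^{(0)}\sim\mu_0$, the $z^{(t)}\sim\mu_z$ and the $\xi^{(t)}\sim\mathcal N(0,I_d)$ are independent. The support $\KK$ of $\mu_0$ is assumed compact.

Except in Section~\ref{sec:collapse}, we use only two properties of $f$, and the results hold for any sample loss $f:\R^d\times\mathcal Z\to\R$ which has them. The first concerns the architecture.

\begin{assumption}\label{ass:definable}
The function $f$ is definable in an o-minimal structure on the real field.
\end{assumption}

Appendix~\ref{sec:background} recalls the facts on definability that we need, labelled (D1) to (D5). The second assumption is the only one which involves the data. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{ass:lipschitz}
The function $f(0,\cdot)$ is $\mu_z$-integrable. There are a Borel function $\kappa$ and $L>0$ such that each $f(\cdot,z)$ is $\kappa(z)$-Lipschitz, $|\varphi(\cdot,z)|\le\kappa(z)$, and $\int e^{\kappa/L}\dd\mu_z\le2$.
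\end{assumption}

Both assumptions are in force throughout the paper. Appendix~\ref{sec:NNs} verifies them for \eqref{eqn:f} when $\mu_x,\mu_y$ are sub-Gaussian and $T$ is a usual network with parameters limited to a ball, as in \citet{tanguy}.

Assumption~\ref{ass:lipschitz} gives $\int\kappa\dd\mu_z\le L$ and $\int\kappa^2\dd\mu_z\le2L^2$. Hence $F$ is $L$-Lipschitz, and $b(u):=\int\varphi(u,z)\dd\mu_z(z)$ has norm at most $L$. By Fubini's theorem and dominated convergence, $b=\nabla F$ almost everywhere. The iterates have a density for $t\ge1$, so that almost surely $b(u^{(t)})=\nabla F(u^{(t)})$ for all $t\ge1$.

In general $F$ is not definable, but it is close to definable functions in the Lipschitz semi-norm $\Lip(\cdot)$. This follows from a Vapnik--Chervonenkis (VC) argument for gradients, of the kind used by \citet{ruan}. For $Z=(z_1,\dots,z_j)\in\mathcal Z^j$, let $F_Z:=\frac1j\sum_if(\cdot,z_i)$.

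\begin{prop}\label{prop:approx}
There is a constant $C_f$, depending only on $f$, such that for every $j\ge1$ there exists $Z\in\mathcal Z^j$ with $\Lip(F-F_Z)\le\eps_j:=C_fL/\sqrt j$.
\end{prop}

\begin{proof}
Let $\varphi^\circ(u,z)$ be $\nabla_uf(u,z)$ where this gradient exists, and $0$ elsewhere. This map is definable, hence jointly Borel. By (D4), each coordinate of the family $(\varphi^\circ(u,\cdot))_{u\in\R^d}$ is a VC-subgraph class, with envelope $\kappa$. For independent $z_i\sim\mu_z$, the maximal inequality for such classes \citep[Theorems 2.6.7 and 2.14.1]{vdvw} gives
\[
\E\sup_{u\in\R^d}\Big|\frac1j\sum_{i=1}^j\varphi^\circ(u,z_i)-\int\varphi^\circ(u,z)\dd\mu_z(z)\Big|\le\frac{C\|\kappa\|_{L^2(\mu_z)}}{\sqrt j},
\]
where $C$ depends only on $d$ and the VC indices. Choose $Z$ for which the supremum is at most its mean. For almost every $u$, the vector inside the norm is $\nabla(F_Z-F)(u)$.
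\end{proof}

We now define the continuous-time objects. For a Lipschitz function $G$, a vector $q$ belongs to the \textit{Fr\'echet} sub-differential $\fre G(x)$ if
\[
G(x')\ge G(x)+\langle q,x'-x\rangle-o(|x'-x|)\quad\text{as }x'\to x.
\]
The \textit{limiting} sub-differential $\partial_LG(x)$ is the set of limits of vectors $q_i\in\fre G(x_i)$ with $x_i\to x$, and $\partial_CG(x)$ is its convex hull. The \textit{relaxed slope} of $F$ and its local infimum are
\begin{equation}\label{eqn:slope}
m(u):=\dist(0,\partial_LF(u)),\qquad m_\rho(u):=\inf_{|u'-u|<\rho}m(u').
\end{equation}
The function $m$ is lower semi-continuous and bounded by $L$. Fix a horizon $S>0$. We denote by $\Sol(\KK)$ the set of absolutely continuous curves $u:[0,S]\to\R^d$ which start in $\KK$ and satisfy \eqref{eqn:limiting_flow} almost everywhere. The next proposition is essentially known \citep{dil,blp}, and has a short proof in our setting.

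\begin{prop}\label{prop:maximal_slope}
Let $u:[0,S]\to\R^d$ be absolutely continuous. For almost every $s$,
\begin{equation}\label{eqn:chain_rule}
\forall g\in\partial_CF(u(s)),\quad(F\circ u)'(s)=\langle g,\dot u(s)\rangle.
\end{equation}
Moreover, the following statements are equivalent:
\begin{itemize}
\item[i)] $u$ solves \eqref{eqn:limiting_flow};
\item[ii)] $u$ solves \eqref{eqn:clarke_flow} and $F(u(S))\le F(u(0))-\int_0^Sm(u)^2\dd s$;
\item[iii)] $u$ is a curve of maximal slope: $F(u(S))+\frac12\int_0^S|\dot u|^2\dd s+\frac12\int_0^Sm(u)^2\dd s\le F(u(0))$.
\end{itemize}
The set $\Sol(\KK)$ is compact for the uniform norm.
\end{prop}

\begin{proof}
The function $F_Z$ of Proposition~\ref{prop:approx} satisfies the chain rule by (D5). Every element of $\partial_CF(x)$ is within $\eps_j$ of $\partial_CF_Z(x)$, and $|((F-F_Z)\circ u)'|\le\eps_j|\dot u|$. Thus \eqref{eqn:chain_rule} holds almost everywhere up to an error $2\eps_j|\dot u(s)|$, for every $j$, and so it holds exactly.

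In particular, solutions of \eqref{eqn:clarke_flow} satisfy $(F\circ u)'=-|\dot u|^2$. Under i) we have $|\dot u|\ge m(u)$, which gives ii). Averaging the inequality in ii) with the identity $F(u(S))=F(u(0))-\int|\dot u|^2$ gives iii). Finally, if $p$ has minimal norm in $\partial_LF(u(s))$, then \eqref{eqn:chain_rule} yields
\[
(F\circ u)'(s)+\tfrac12|\dot u(s)|^2+\tfrac12m(u(s))^2=\tfrac12|\dot u(s)+p|^2,
\]
so iii) implies i). The elements of $\Sol(\KK)$ are $L$-Lipschitz, and iii) passes to uniform limits by lower semi-continuity. This proves compactness.
\end{proof}

Limits of SGD trajectories are already known to solve \eqref{eqn:clarke_flow}. By ii), what remains is to show that SGD decreases the loss at the rate $m^2$.

\section{Descent of Noised SGD at the Scale of the Learning Rate}\label{sec:descent}

Around a point $u$, the rescaled iterates $(u^{(t)}-u)/\alpha$ perform SGD with step $1$ on the function
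\[
F^{u,\alpha}(y):=\frac{F(u+\alpha y)-F(u)}{\alpha}.
\]
We shall place all these functions in one compact class, and argue by induction on the number of directions in which a function of the class is affine. The induction is in the spirit of the dimension reduction of \citet{federer}, and of the analysis of random walks in an orthant face by face \citep{fmm}.

Convergence of functions is understood locally uniformly. Let $\DD_j$ be the closure of the definable family
\[
\big\{(F_Z)^{u,\alpha}\ :\ u\in\R^d,\ \alpha>0,\ Z\in\mathcal Z^j,\ \Lip(F_Z)\le L+\eps_j\big\},
\]
and let
\[
\HH:=\big\{H:\R^d\to\R\ :\ H(0)=0,\ \Lip(H)\le L,\ \forall j\ge1,\ \exists H_j\in\DD_j,\ \Lip(H-H_j)\le\eps_j\big\}.
\]
The class $\HH$ depends only on $f$ and $L$, and contains every $F^{u,\alpha}$ by Proposition~\ref{prop:approx}. Define the translates $\tau_yH:=H(y+\cdot)-H(y)$ and the linear subspace
\[
V(H):=\{v\in\R^d:\ \forall r\in\R,\ \tau_{rv}H=H\}.
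\]
For $v\in V(H)$ we have $H(y+v)=H(y)+H(v)$, so $H$ is linear on $V(H)$. If $P$ is the orthogonal projection on $V(H)^\perp$, there is therefore $p\in V(H)$ with $|p|\le L$ and
\begin{equation}\label{eqn:splitting}
H(y)=\langle p,y\rangle+H(Py).
\end{equation}
We use only three properties of $\HH$.

\begin{condition}\label{cond:compact}
The class $\HH$ is compact and stable under all the $\tau_y$.
\end{condition}

\begin{condition}\label{cond:gradients}
If $H_i\to H$ in $\HH$, then $\nabla H_i\to\nabla H$ in $L^1_{\mathrm{loc}}$.
\end{condition}

\begin{condition}\label{cond:infinity}
If $H\in\HH$, $|y_i|\to\infty$, $y_i/|y_i|\to e$ and $\tau_{y_i}H\to H'$, then $e\in V(H')$.
\end{condition}

Condition~\ref{cond:infinity} says that a function of $\HH$ becomes simpler at infinity. It excludes periodic patterns, for instance.

\begin{prop}\label{prop:conditions}
Conditions~\ref{cond:compact}, \ref{cond:gradients} and \ref{cond:infinity} hold.
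\end{prop}

The proof is in Appendix~\ref{sec:proofs}. The minibatch noise may depend on the position in an irregular way, so we allow for all possible noises. A \textit{chain on $H$} is a Markov chain
\[
y_{t+1}=y_t-g(y_t)+\zeta_{t+1}+a\xi_{t+1}
\]
with the following properties. The map $g$ is Borel, $|g|\le L$ everywhere, and $g=\nabla H$ almost everywhere. Given the past, $\zeta_{t+1}$ has a law $Q(y_t,\cdot)$ with mean $0$ and second moment at most $2L^2$, and $\xi_{t+1}$ is a standard Gaussian vector independent of $\zeta_{t+1}$. The rescaled iterates of \eqref{eqn:SGD} form a chain on $F^{u,\alpha}$. The conditional $L^2$ norm of one step is at most $c_0:=3L+a\sqrt d$. We set
\[
\Psi_N(H):=\sup\big\{\E H(y_N)\ :\ (y_t)\text{ is a chain on }H\text{ with }y_0=0\big\}.
\]
By translation, a chain on $H$ started at $y$ satisfies $\E H(y_N)-H(y)\le\Psi_N(\tau_yH)$. The next statement follows from Condition~\ref{cond:gradients}, and is also proved in Appendix~\ref{sec:proofs}.

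\begin{prop}\label{prop:continuity}
For every $N$, the function $\Psi_N$ is continuous on $\HH$.
\end{prop}

We need a lower bound on slopes which passes to uniform limits. For $\lambda\ge0$, we say that $H$ is \textit{$\lambda$-steep} if, for every closed ball $\cB(y,r)$,
\begin{equation}\label{eqn:steep}
\min_{\cB(y,r)}H\le H(y)-\lambda r.
\end{equation}
The following proposition is the core of the paper.

\begin{prop}\label{prop:steep}
For every $\eps>0$ there exists $N_0$ such that, for all $N\ge N_0$, all $\lambda\ge0$ and all $\lambda$-steep $H\in\HH$,
\[
\Psi_N(H)\le-N(\lambda^2-\eps).
\]
\end{prop}

\begin{proof}
Only $\lambda\in[0,L]$ can occur, and steepness is preserved when $\lambda$ decreases. Using a finite grid of values, it suffices to treat a fixed $\lambda$. Let
\[
\HH_k:=\{H\in\HH\ :\ H\text{ is }\lambda\text{-steep and }\dim V(H)\ge k\}.
\]
This set is stable under translations. It is compact, by Condition~\ref{cond:compact} and the compactness of the set of $k$-dimensional subspaces. We prove the statement for $H\in\HH_k$ by downward induction on $k$. There is nothing to prove for $\HH_{d+1}=\varnothing$. Assume the statement for $\HH_{k+1}$, let $\eps>0$, and fix $N\ge2L^2/\eps$ such that $\Psi_N\le-N(\lambda^2-\eps)$ on $\HH_{k+1}$.

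\textit{Step 1: descent far from $V(H)$.} Fix $H\in\HH_k$, with $p$ and $P$ as in \eqref{eqn:splitting}. We claim that there is $r>0$ such that
\begin{equation}\label{eqn:far}
|Py|\ge r\quad\Longrightarrow\quad\Psi_N(\tau_yH)\le-N(\lambda^2-2\eps).
\end{equation}
Otherwise, since $\tau_yH=\tau_{Py}H$, the inequality fails along a sequence $y_i\in V(H)^\perp$ with $|y_i|\to\infty$. After extraction, $y_i/|y_i|\to e\in V(H)^\perp$ and $\tau_{y_i}H\to H'\in\HH_k$. The space $V(H')$ contains $V(H)$, and it contains $e$ by Condition~\ref{cond:infinity}. Thus $H'\in\HH_{k+1}$, which contradicts the continuity of $\Psi_N$.

\textit{Step 2: descent in long time for this $H$.} Consider any chain on $H$ started at $0$. The constants in this step may depend on $H,N,\eps$, but not on the chain. Since $\langle p,g\rangle=|p|^2$ almost everywhere and the chain has a density after one step, we have for all $t,t'\ge0$
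\begin{equation}\label{eqn:linear_part}
\big|\E[\langle p,y_{t+t'}-y_t\rangle\mid y_t]+t'|p|^2\big|\le2L^2.
\end{equation}
Define
\[
X_j:=H(Py_{jN}),\qquad\Gamma:=\{y:|Py|<r\},\qquad\beta:=\lambda^2-|p|^2-3\eps.
\]
We call $j$ a \textit{visit} if $y_{jN}\in\Gamma$. The index $0$ is a visit, and $|X_j|\le Lr$ at every visit. Write $X_j=M_j+\sum_{i<j}D_i$, where $D_i$ is the conditional mean of $X_{i+1}-X_i$ and $M$ is a martingale. With $C_1:=LNc_0$, we have $|D_i|\le C_1$, and the increments of $M$ have conditional variance at most $C_1^2$. By \eqref{eqn:splitting}, \eqref{eqn:far} and \eqref{eqn:linear_part},
\begin{equation}\label{eqn:drift}
D_i\le-N\beta\quad\text{whenever $i$ is not a visit.}
\end{equation}
We now show that
\begin{equation}\label{eqn:long_time}
\E X_j\le-jN\beta+O(\sqrt j)\quad\text{as }j\to\infty.
\end{equation}

Suppose first that $\beta\le0$. Summing the increments from the last visit up to time $j$ gives
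\[
X_j\le Lr+C_1-jN\beta+2\max_{i\le j}|M_i|,
\]
and \eqref{eqn:long_time} follows from Doob's inequality.

Suppose now that $\beta>0$, so that $\lambda>|p|$. By \eqref{eqn:steep} and \eqref{eqn:splitting}, the minimum of $H\circ P$ on $\cB(0,r')$ is at most $-(\lambda-|p|)r'$. Hence $H\circ P$ is unbounded from below. Doob's inequality on dyadic ranges of $i$ shows that, conditionally on the past at time $jN$,
\[
\PP\big(\exists i\ge1:\ M_{j+i}-M_j\ge K+iN\beta\big)\le\sum_{l\ge0}\frac{2^{l+1}C_1^2}{(K+2^lN\beta)^2}.
\]
Fix $K>0$ for which the right-hand side is at most $1/2$, and let
\[
\mathcal O:=\{y:\ H(Py)<-Lr-K\}.
\]
Assume that $y_{jN}\in\mathcal O$ and that the above event does not occur. By \eqref{eqn:drift} and induction on $i$, we then have $X_{j+i}<-Lr$ for all $i\ge0$, so there is no further visit.

Next, there is $c>0$ such that from any point of $\Gamma$, the chain lies in $\mathcal O$ after $N$ steps with probability at least $c$. Indeed, its position is then $Y+a\xi$, where $\xi$ is the last Gaussian increment, $Y$ is independent of $\xi$, and $\E|PY|\le r+Nc_0$. Thus $PY$ lies in a fixed ball with probability at least $1/2$. Moreover, $\mathcal O$ is the preimage under $P$ of a non-empty open subset of $V(H)^\perp$, and the Gaussian measure of the translates of that subset is bounded below over this ball.

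Consequently, each visit is the last one with conditional probability at least $c/2$, and the expected number of visits is at most $2/c$. By \eqref{eqn:drift}, $\E X_j\le-jN\beta+2(C_1+N\beta)/c$. This completes the proof of \eqref{eqn:long_time}.

Adding the linear part with \eqref{eqn:linear_part}, we obtain $\Psi_{jN}(H)\le-jN(\lambda^2-3\eps)+O(\sqrt j)$. In particular, there is an integer $N_H\ge1$ such that
\begin{equation}\label{eqn:pointwise}
\Psi_{N_H}(H)<-N_H(\lambda^2-4\eps).
\end{equation}

\textit{Step 3: uniformity in $H$.} By \eqref{eqn:pointwise}, continuity and compactness, there are finitely many integers $N_1,\dots,N_l$ such that every $H\in\HH_k$ satisfies $\Psi_{N_i}(H)<-N_i(\lambda^2-4\eps)$ for some $i$. Let $N(H)$ be the first such $N_i$, and let $\overline N:=\max_iN_i$. Given a chain on $H\in\HH_k$ started at $0$, define the stopping times
\[
t_0:=0,\qquad t_{i+1}:=t_i+N(\tau_{y_{t_i}}H).
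\]
By the strong Markov property, $H(y_{t_i})+t_i(\lambda^2-4\eps)$ is a super-martingale. Given $N'\ge1$, stop it at the first $t_i\ge N'$, which is at most $N'+\overline N$. This gives
\[
\Psi_{N'}(H)\le-N'(\lambda^2-4\eps)+\overline N(Lc_0+4\eps).
\]
For all large $N'$, the right-hand side is at most $-N'(\lambda^2-5\eps)$. Since $\eps$ is arbitrary, the induction is complete.
\end{proof}

Returning to the original scale, we obtain a descent inequality for $F$.

\begin{theorem}\label{thm:descent}
Under Assumptions~\ref{ass:definable} and \ref{ass:lipschitz}, for every $\eps>0$ there exist $N\ge1$ and $R>0$, depending only on $f,L,a,\eps$, such that for all $\alpha>0$ and $u\in\R^d$, the scheme \eqref{eqn:SGD} satisfies
\begin{equation}\label{eqn:descent}
\E\big[F(u^{(t+N)})\mid u^{(t)}=u\big]\le F(u)-\alpha N\big(m_{R\alpha}(u)^2-\eps\big).
\end{equation}
\end{theorem}

\begin{proof}
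Take $N$ from Proposition~\ref{prop:steep}, applied with $\eps/2$. We claim that there is $R$ such that $\Psi_N(H)\le-N(\lambda^2-\eps)$ whenever $H\in\HH$ satisfies \eqref{eqn:steep} for all closed balls contained in $B(0,R)$. Otherwise, there are counter-examples $(H_i,\lambda_i)$ for $R=i$, with $\lambda_i\le L$. A subsequence converges to some $(H,\lambda)$, and $H$ is $\lambda$-steep. Continuity gives $\Psi_N(H)\ge-N(\lambda^2-\eps)$, a contradiction.

It remains to check that the claim applies to $H=F^{u,\alpha}$ and $\lambda=m_{R\alpha}(u)$. This is clear if $\lambda=0$. Otherwise, let $\cB(y,r)\subset B(0,R)$ and $0<\lambda'<\lambda$, and let $y'$ minimise $H+\lambda'|\cdot-y|$ on $\cB(y,r)$. If $y'$ were an interior point, the sum rule would give an element of $\partial_LH(y')=\partial_LF(u+\alpha y')$ of norm at most $\lambda'$, contrary to the definition of $\lambda$. Hence $|y'-y|=r$ and $H(y')\le H(y)-\lambda'r$. Letting $\lambda'\to\lambda$ gives \eqref{eqn:steep}.
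\end{proof}

Inequality \eqref{eqn:descent} plays the role of the descent lemma of smooth optimisation. It guarantees progress even when nearby gradients have $0$ in their convex hull, as long as no nearby limiting sub-gradient is itself small. The constants come from compactness, and are not explicit.

\section{Selection of the Limits of Interpolated SGD Trajectories}\label{sec:selection}

Let $u_\alpha:[0,S]\to\R^d$ be the piecewise affine interpolation of \eqref{eqn:SGD}:
\[
u_\alpha(s):=u^{(t)}+(s/\alpha-t)\big(u^{(t+1)}-u^{(t)}\big)\quad\text{for }s\in[t\alpha,(t+1)\alpha].
\]
Distances between curves are measured with the uniform norm $\|\cdot\|_\infty$ on $[0,S]$.

\subsection{Concentration on Curves of Maximal Slope}

Summing \eqref{eqn:descent} along the trajectory yields the energy inequality of Proposition~\ref{prop:maximal_slope}, item ii), up to martingale errors.

\begin{theorem}\label{thm:selection}
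Under Assumptions~\ref{ass:definable} and \ref{ass:lipschitz}, for every $a>0$ and $\eta>0$ there exist $c,\alpha_0>0$ such that
\[
\forall\alpha\in(0,\alpha_0],\qquad\PP\big(\dist(u_\alpha,\Sol(\KK))>\eta\big)\le e^{-c/\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\eps>0$, take $N,R$ from Theorem~\ref{thm:descent}, and set $J:=\lfloor S/(\alpha N)\rfloor$. Call a trajectory \textit{$\eps$-good} if $u^{(0)}\in\KK$, if $b(u^{(t)})=\nabla F(u^{(t)})$ for $t\ge1$, and if
\begin{align}
&\Big|u^{(t)}-u^{(0)}+\alpha\sum_{i<t}b(u^{(i)})\Big|\le\eps\quad\text{for all }t\le S/\alpha+1,\label{eqn:good1}\\
&F(u^{(JN)})\le F(u^{(0)})-\alpha N\sum_{j<J}m_{R\alpha}(u^{(jN)})^2+\eps(S+1).\label{eqn:good2}
\end{align}
The vector in \eqref{eqn:good1} is $\alpha$ times a martingale. By \eqref{eqn:descent}, inequality \eqref{eqn:good2} holds as soon as $\alpha$ times another martingale is at most $\eps$, namely the one obtained by centring the increments $(F(u^{((j+1)N)})-F(u^{(jN)}))/\alpha$. Each of these increments is bounded by $L$ times a sum of $N$ terms $\kappa(z^{(t)})+a|\xi^{(t)}|$.

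By Assumption~\ref{ass:lipschitz}, there are thus $C,\vartheta_0>0$, independent of $\alpha$, such that every coordinate $\Delta$ of an increment of either martingale satisfies $\E[e^{\vartheta\Delta}\mid\text{past}]\le e^{C\vartheta^2}$ for $|\vartheta|\le\vartheta_0$. By Doob's inequality, a given coordinate exceeds $\eps/(\alpha\sqrt d)$ in absolute value within $S/\alpha+1$ steps with probability at most
\[
2\exp\big(-\vartheta\eps/(\alpha\sqrt d)+C\vartheta^2(S/\alpha+1)\big),\qquad 0<\vartheta\le\vartheta_0.
\]
Choosing $\vartheta$ small, we find $c_\eps>0$ such that the trajectory is $\eps$-good with probability at least $1-e^{-c_\eps/\alpha}$ for all small $\alpha$.

It now suffices to find $\eps$ such that, for all small $\alpha$, every $\eps$-good trajectory is within $\eta$ of $\Sol(\KK)$. Suppose that there is none. For $\eps=1/i$, with corresponding constants $N_i,R_i$, choose a step $\alpha_i\le1/(i(N_i+R_i))$ and a good trajectory at distance more than $\eta$ from $\Sol(\KK)$. By \eqref{eqn:good1} and the closure property recalled in Appendix~\ref{sec:subdifferentials}, a subsequence of the interpolations converges uniformly to a solution $u$ of \eqref{eqn:clarke_flow} with $u(0)\in\KK$.

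For $s<S$, the iterate of index $N_i\lfloor s/(\alpha_iN_i)\rfloor$ converges to $u(s)$, and $R_i\alpha_i\to0$. By lower semi-continuity, the lower limit of $m_{R_i\alpha_i}$ at this iterate is at least $m(u(s))$. Fatou's lemma applied to \eqref{eqn:good2} gives
\[
F(u(S))\le F(u(0))-\int_0^Sm(u(s))^2\dd s.
\]
Thus $u\in\Sol(\KK)$ by Proposition~\ref{prop:maximal_slope}, a contradiction.
\end{proof}

In particular, $\Sol(\KK)$ is non-empty, and every limit in law of $u_\alpha$ is almost surely a curve of maximal slope. If the initialisation is a point from which this curve is unique, then SGD converges to it, however many solutions \eqref{eqn:clarke_flow} may have.

\subsection{Every Curve of Maximal Slope is Selected}

For the converse, we steer the scheme along a given curve and estimate the probability that the noise does the steering by itself. A \textit{control} is a finite sequence $(v_t)$, where $v_t$ is a Borel function of the trajectory up to time $t$. The controlled scheme is \eqref{eqn:SGD} with the term $\alpha v_t$ added to the right-hand side. We say that the control \textit{costs at most $J$} if $\alpha\sum_t|v_t|^2\le J$ on every trajectory. For a Lipschitz curve $u$, let
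\[
I(u):=\int_0^S\dist\big(-\dot u(s),\partial_LF(u(s))\big)^2\dd s.
\]

\begin{prop}\label{prop:control}
Let $u:[0,S]\to\R^d$ be Lipschitz, $\delta>0$ and $J>I(u)$. There exists $\rho>0$ with the following property. For every small $\alpha$, there is a control of cost at most $J$ such that, from every starting point in $B(u(0),\rho)$, the controlled scheme satisfies $\|u_\alpha-u\|_\infty<\delta$ with probability at least $1/2$.
\end{prop}

The proof is in Appendix~\ref{sec:proofs}. Its idea is that a Fr\'echet sub-gradient keeps the trajectory in place to first order. Definability allows us to move the curve slightly, so that its limiting sub-gradients are approximated by Fr\'echet sub-gradients along the new curve.

\begin{theorem}\label{thm:converse}
Under Assumptions~\ref{ass:definable} and \ref{ass:lipschitz}, for every Lipschitz curve $u:[0,S]\to\R^d$ with $u(0)\in\KK$ and every $\delta>0$,
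\[
\liminf_{\alpha\to0}\ \alpha\log\PP\big(\|u_\alpha-u\|_\infty<\delta\big)\ge-\frac{I(u)}{2a^2}.
\]
\end{theorem}

\begin{proof}
Take $J>I(u)$, and $\rho$ and the control from Proposition~\ref{prop:control}. The controlled scheme is \eqref{eqn:SGD} driven by the noises $\xi^{(t+1)}+v_t/a$. It has the law of the uncontrolled scheme under the probability measure of density
\[
\exp\Big(-\frac1a\sum_t\langle v_t,\xi^{(t+1)}\rangle-\frac1{2a^2}\sum_t|v_t|^2\Big).
\]
Given the starting point, $\sum_t\langle v_t,\xi^{(t+1)}\rangle$ is centred with variance at most $J/\alpha$. It is therefore at most $2\sqrt{J/\alpha}$ with probability at least $3/4$. Hence
\[
\PP\big(\|u_\alpha-u\|_\infty<\delta\big)\ge\frac{\mu_0(B(u(0),\rho))}{4}\exp\Big(-\frac{J}{2a^2\alpha}-\frac2a\sqrt{\frac J\alpha}\Big).
\]
The prefactor is positive because $u(0)\in\KK$. Let $\alpha\to0$, then $J\to I(u)$.
\end{proof}

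We can now state the characterisation announced in the introduction.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{ass:definable} and \ref{ass:lipschitz}, let $a>0$. A continuous curve $u:[0,S]\to\R^d$ belongs to $\Sol(\KK)$ if and only if
\[
\forall\delta>0,\quad\lim_{\alpha\to0}\ \alpha\log\PP\big(\|u_\alpha-u\|_\infty<\delta\big)=0.
\]
Moreover, $\Sol(\KK)$ is the smallest closed set of curves for which the conclusion of Theorem~\ref{thm:selection} holds.
\end{corollary}

\begin{proof}
If $u\in\Sol(\KK)$, then $u$ is Lipschitz and $I(u)=0$, so Theorem~\ref{thm:converse} applies. Otherwise, $u$ is at positive distance from the compact set $\Sol(\KK)$, and Theorem~\ref{thm:selection} shows that a small ball around $u$ is exponentially unlikely. Finally, a closed set which misses some $u\in\Sol(\KK)$ is at positive distance from a ball around $u$, and this ball is not exponentially unlikely.
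\end{proof}

The selected set is determined by $F$ and $\KK$ alone. It depends neither on the noise level nor on the law of the fluctuations of the sample gradients.

\section{Consequences for Collapsed Generators and Long-Run Limits}

\subsection{Escape from Collapse}\label{sec:collapse}

We return to the SW loss \eqref{eqn:f}. Write the parameters as $u=(\beta,W,w)$, where $\beta$ and $W$ are the bias and the weights of the last layer. Let $\bar y$ be the mean of $\mu_y$, and consider a point $u_*=(\bar y,0,w_*)$, at which the generator is constant. We suppose that near $u_*$,
\[
T(u,x)=\beta+Wh(w,x),
\]
where $h(\cdot,x)$ is bounded and Lipschitz with constants at most $C(1+|x|)$. Matrices carry the Frobenius norm.

\begin{prop}\label{prop:collapse}
Assume that $n\ge2$, that $\mu_y$ is not a Dirac mass, and that $h(w_*,x)$ has an invertible covariance matrix for $x\sim\mu_x$, with $\mu_x,\mu_y$ sub-Gaussian. Then $0\in\partial_CF(u_*)$, but $m(u_*)>0$. If $u^{(0)}=u_*$, then for every small $s>0$ there is $c>0$ such that, for all small $\alpha$,
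\[
\PP\Big(F(u_\alpha(s))>F(u_*)-\tfrac12m(u_*)^2s\Big)\le e^{-c/\alpha}.
\]
\end{prop}

\begin{proof}
Let $\overline Y$ be the mean of the batch $Y$. Expanding the squares in \eqref{eqn:f} gives, near $u_*$,
\[
F(u)=F(u_*)+\frac1{d_y}\E|T(u,x)-\bar y|^2-\Phi_w(W),
\]
where
\[
\Phi_w(W):=\E\max_{\sigma\in\mathfrak S_n}\frac2n\sum_{k=1}^n\big(\theta^\top Wh(w,x_k)\big)\big(\theta^\top(y_{\sigma(k)}-\overline Y)\big).
\]
The sum has zero average over $\sigma$. Its maximum is thus non-negative, and it is positive when neither projected list is constant. If $w=w_*$ and $W\ne0$, this happens with positive probability. The function $\Phi$ is continuous and positively homogeneous in $W$, so $c_*:=\min_{|W|=1}\Phi_{w_*}(W)>0$.

The quadratic term is $O(|u-u_*|^2)$, and its Lipschitz constant on $B(u_*,\rho)$ is $O(\rho)$. Hence $F(u)\le F(u_*)+O(|u-u_*|^2)$, which gives $0\in\fre(-F)(u_*)\subset-\partial_CF(u_*)$. On the other hand, at a point $u$ near $u_*$, move $W$ in the direction $W/|W|$, or in any unit direction if $W=0$. This decreases $F$ at a rate at least $c_*-o(1)$. Every Fr\'echet sub-gradient at $u$ therefore has norm at least $c_*-o(1)$, and $m(u_*)\ge c_*$.

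Curves of maximal slope are $L$-Lipschitz and $m$ is lower semi-continuous. By Proposition~\ref{prop:maximal_slope}, those started at $u_*$ all satisfy $F(u(s))\le F(u_*)-\frac34m(u_*)^2s$ for small $s$. We conclude with Theorem~\ref{thm:selection} on the horizon $s$.
\end{proof}

The constant curve $u_*$ solves \eqref{eqn:clarke_flow}, so that the Clarke inclusion gives no decrease of the loss in this situation.

\subsection{Convergence to Limiting Critical Points}

Suppose that $F\ge0$, as is the case for SW. Summing \eqref{eqn:descent} over $J$ blocks gives
\begin{equation}\label{eqn:rate}
\frac1J\sum_{j<J}\E\,m_{R\alpha}(u^{(jN)})^2\le\eps+\frac{\E F(u^{(0)})}{\alpha NJ}.
\end{equation}
For fixed $\eps$, the choice $\alpha=\delta/R$ brings the mean of $m_\delta^2$ below $2\eps$ in $O(1/\delta)$ iterations. A small value of $m_\delta$ certifies a small Fr\'echet sub-gradient within distance $\delta$, with no convex combination. The constant depends on the architecture, and one should not expect it to be moderate in high dimension, in view of the lower bounds of \citet{ks} for such certificates.

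We also obtain a long-run result in the form of Theorem 2 of \citet{tanguy}, with the smaller critical set $\mathcal C:=\{u:0\in\partial_LF(u)\}$ and without discreteness of the measures. We replace the projection by a confinement condition, which can always be enforced by adding the penalty $2L\dist(u,\cB(0,r))$ to $f$.

\begin{corollary}\label{cor:long_run}
Under Assumptions~\ref{ass:definable} and \ref{ass:lipschitz}, suppose that $\langle\nabla F(u),u\rangle\ge c|u|-C$ for almost every $u$, with $c,C>0$. Then
\[
\forall\eta>0,\qquad\lim_{\alpha\to0}\ \limsup_{t\to\infty}\ \PP\big(\dist(u^{(t)},\mathcal C)>\eta\big)=0.
\]
\end{corollary}

\begin{proof}
Let $\alpha\le1$. Outside a null set of points $u$,
\[
\E\big[|u^{(t+1)}|^2\mid u^{(t)}=u\big]\le|u|^2-2\alpha(c|u|-C)+\alpha^2c_0^2.
\]
This null set is almost surely not visited for $t\ge1$, so we may redefine the transition from it to be $\mathcal N(0,I_d)$. The transition density is bounded below on products of compact sets. The chain is thus irreducible and aperiodic, and compact sets are small. By the Foster--Lyapunov criterion \citep[Chapters 13 and 14]{meyn}, its law converges in total variation to an invariant probability $\pi_\alpha$, which has a density and satisfies $\int|u|\dd\pi_\alpha\le C':=(C+c_0^2)/c$.

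Integrating \eqref{eqn:descent} against $\pi_\alpha$ gives $\int m_{R\alpha}^2\dd\pi_\alpha\le\eps$. Given $A>0$, lower semi-continuity provides $\lambda>0$ such that $m\ge\lambda$ on $\{|u|\le A+1,\ \dist(u,\mathcal C)\ge\eta/2\}$. For $R\alpha<\min(1,\eta/2)$, we get
\[
\pi_\alpha\big(\dist(\cdot,\mathcal C)>\eta\big)\le\eps/\lambda^2+C'/A.
\]
Let $\alpha\to0$, then $\eps\to0$, then $A\to\infty$.
\end{proof}

\section{Conclusion and Outlook}

We have identified the continuous-time trajectories of noised SGD at the exponential scale, for SW training and more generally for expectations of definable losses. They are the curves of maximal slope, and every other solution of the Clarke inclusion is exponentially unlikely. An explicit scheme which only samples gradients at points of differentiability thus distinguishes valleys from ridges, as the implicit schemes of the calculus of variations do.

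Our results rely on the injected noise. Its level may be arbitrarily small, but Step 2 in the proof of Proposition~\ref{prop:steep} uses that its support is the whole space. The counter-example of \citet{lihu} indicates that this cannot be dropped in general. It would be interesting to know when the minibatch noise of SW is sufficient by itself. Our constants are also not explicit, and estimating them for specific architectures would make \eqref{eqn:rate} a practical bound.

Finally, when several curves of maximal slope leave the same point, we do not determine how the probability is shared between them. A curve may have a probability which vanishes sub-exponentially, and we do not prove that the law of $u_\alpha$ converges. Likewise, Theorems~\ref{thm:selection} and \ref{thm:converse} identify the zeros of any large deviation rate function for $u_\alpha$, but the existence of a full large deviation principle remains open.

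\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$f,\ F,\ F_Z$&sample loss, population loss, empirical loss on $Z$\\
$\varphi,\ b$&almost-everywhere gradient of $f$, and its mean\\
$\alpha,\ a,\ \xi^{(t)}$&learning rate, noise level, standard Gaussian noise\\
$\mu_0,\ \KK$&law of the initialisation, and its support\\
$\fre,\ \partial_L,\ \partial_C$&Fr\'echet, limiting and Clarke sub-differentials\\
$m,\ m_\rho$&relaxed slope and its local infimum, see \eqref{eqn:slope}\\
$u_\alpha,\ \Sol(\KK)$&interpolated trajectory, curves of maximal slope started in $\KK$\\
$\HH,\ \tau_yH,\ V(H)$&class of rescaled losses, translate of $H$, invariance subspace of $H$\\
$\Psi_N(H)$&largest expected value of $H$ after $N$ steps of a chain on $H$\\
$B(x,r),\ \cB(x,r)$&open and closed Euclidean balls\\\hline
\end{tabular}
\end{center}

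\section{Postponed Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:conditions}}]
\textit{Condition~\ref{cond:compact}.} Each $\DD_j$ is compact by the Arzel\`a--Ascoli theorem. It is stable under translations, because $\tau_y(G^{u,\alpha})=G^{u+\alpha y,\alpha}$ for any function $G$. Lipschitz bounds are preserved by translations and limits, so $\HH$ inherits both properties.

\textit{Condition~\ref{cond:gradients}.} Consider a member $H$ of the definable family whose closure is $\DD_j$, and extend $\nabla H$ by $0$ where it is undefined. On each line, every coordinate of $\nabla H$ is bounded by $L+\eps_j$ and, by (D1), has a number of intervals of monotonicity bounded in terms of the family alone. Its variation on each line is thus uniformly bounded. For a coordinate vector $e$, Fubini's theorem gives
\[
\int_{[-r,r]^d}|\nabla H(y+he)-\nabla H(y)|\dd y\le C_jr^{d-1}|h|.
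\]
This bound extends to $\DD_j$ by weak lower semi-continuity. For $H\in\HH$, the integral is therefore at most $C_jr^{d-1}|h|+2\eps_j(2r)^d$, for every $j$. It tends to $0$ with $h$, uniformly on $\HH$. By the Kolmogorov--Riesz theorem, $\{\nabla H:H\in\HH\}$ is relatively compact in $L^1_{\mathrm{loc}}$. If $H_i\to H$, the only possible limit point of $\nabla H_i$ is $\nabla H$.

\textit{Condition~\ref{cond:infinity}.} We first show that a bounded, Lipschitz and definable function $\psi:\R^d\to\R$ satisfies, for each $h\in\R$,
\begin{equation}\label{eqn:radial}
\psi(y+hy/|y|)-\psi(y)\to0\quad\text{as }|y|\to\infty.
\end{equation}
Otherwise, the definable set on which the absolute value of this difference is at least some $c>0$ is unbounded. By (D2), it contains a definable curve $\gamma$ with $|\gamma(r)|=r$ for all large $r$. By (D1), $\gamma$ is eventually $\mathcal C^1$, the vector $\gamma(r)/r$ has a limit, and each coordinate of $\gamma'(r)$ has a limit in $[-\infty,+\infty]$. These limits agree by l'H\^opital's rule. Hence
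\[
\gamma(r+h)=\gamma(r)+h\gamma(r)/r+o(1).
\]
The bounded definable function $\psi\circ\gamma$ has a finite limit, so $\psi(\gamma(r+h))-\psi(\gamma(r))\to0$. Since $\psi$ is Lipschitz, this contradicts the choice of $\gamma$.

Now let $H,y_i,e,H'$ be as in Condition~\ref{cond:infinity}, and fix $w\in\R^d$ and $h\in\R$. For a function $G$, put
\[
\Delta_i(G):=G(y_i+w+he)-G(y_i+he)-G(y_i+w)+G(y_i).
\]
The approximation $H_j\in\DD_j$ of $H$ is definable by (D3). Applying \eqref{eqn:radial} to $\psi=H_j(\cdot+w)-H_j$ gives $\Delta_i(H_j)\to0$. As $|\Delta_i(H)-\Delta_i(H_j)|\le2\eps_j|h|$ for every $j$, we get $\Delta_i(H)\to0$. This means that $H'(w+he)-H'(he)=H'(w)$ for all $w$ and $h$, that is, $e\in V(H')$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:continuity}}]
Let $H,H'\in\HH$, and let $(y_t)$ be a chain on $H$ started at $0$, with data $(g,Q)$. Define a chain $(y'_t)$ on $H'$ with the same $Q$, and with a version $g'$ of $\nabla H'$ such that $g'(0)=g(0)$. From a common position $y$, the two transition laws are translates of one Gaussian mixture. Their total variation distance is at most $|g(y)-g'(y)|/a$.

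For $1\le t\le N$, the density of $y_t$ is at most $(2\pi a^2)^{-d/2}$, and $\E|y_t|^2\le N^2c_0^2$. Coupling the chains step by step, we see that for any $r>0$ the total variation distance between the laws of $y_N$ and $y'_N$ is at most
\[
\frac1a\sum_{t=1}^{N-1}\E|g(y_t)-g'(y_t)|\le\frac Na\Big((2\pi a^2)^{-d/2}\int_{B(0,r)}|\nabla H-\nabla H'|+\frac{2LN^2c_0^2}{r^2}\Big).
\]
The same bound holds with the roles of $H$ and $H'$ exchanged. By Condition~\ref{cond:gradients}, the distance tends to $0$ as $H'\to H$, uniformly over the chains. Both functions are bounded by $L|y|$, the second moments are bounded, and $H'\to H$ locally uniformly. Thus $\E H(y_N)-\E H'(y'_N)\to0$ uniformly as well, and we conclude by taking suprema.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:control}}]
Let $\eps>0$. By Proposition~\ref{prop:approx}, there is a definable Lipschitz function $G$ with $\Lip(F-G)\le\eps$. Extend $u$ by constants outside $[0,S]$, and consider the open tube
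\[
\UU:=\{(s,x)\in\R\times\R^d:\ |x-u(s)|<\delta/2\}.
\]
Let $(s,x),(s',x')\in\UU$ with $s<s'$. We call a number $J'$ \textit{admissible} if for every $\rho'>0$ there exist $\rho>0$ and, for all small $\alpha$, a control of cost at most $J'$ between the steps $\lceil s/\alpha\rceil$ and $\lceil s'/\alpha\rceil$, with the following property. Uniformly over starting points in $B(x,\rho)$, with probability tending to $1$ as $\alpha\to0$, all the points $(t\alpha,u^{(t)})$ lie in $\UU$ and the last iterate lies in $B(x',\rho')$.

Let $\cost(s,x;s',x')$ be the infimum of the admissible numbers. Controls can be concatenated, using the zero control after a failure, so $\cost$ satisfies the triangle inequality. Throughout the proof we use that the martingale part of the scheme has a supremum of order $\sqrt\alpha$ in $L^2$, whatever the control and the starting point.

\textit{Step 1: straight moves.} From a starting point $\tilde x$, the control $v_t=b(u^{(t)})+(x'-\tilde x)/h$ cancels the mean gradient. Up to the martingale part, the scheme then moves from $\tilde x$ to $x'$ in a straight line in time $h$. Hence, whenever the segment from $(s,x)$ to $(s+h,x')$ lies in $\UU$,
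\begin{equation}\label{eqn:straight}
\cost(s,x;s+h,x')\le h\big(L+|x'-x|/h\big)^2.
\end{equation}

\textit{Step 2: local costs.} For $(s,x)\in\UU$ and $w\in\R^d$, choose any points $x_h=x+hw+o(h)$ and set
\[
\Lambda(s,x,w):=\limsup_{h\downarrow0}\ \cost(s,x;s+h,x_h)/h\ \le\ (L+|w|)^2.
\]
The value does not depend on the choice. Indeed, if $x'_h$ is another choice and $\vartheta\in(0,1)$, we may first reach $x_{(1-\vartheta)h}$ and then make a straight move to $x'_h$. For small $h$, this last move costs at most $\vartheta h(L+|w|+1)^2$, and $\vartheta$ is arbitrary.

Let $\chi:[s_0,s_1]\to\R^d$ be a Lipschitz curve with graph in $\UU$, and let $\ell$ be integrable with $\Lambda(s,\chi(s),\dot\chi(s))\le\ell(s)$ almost everywhere. Then
\begin{equation}\label{eqn:integrate}
\cost(s_0,\chi(s_0);s_1,\chi(s_1))\le\int_{s_0}^{s_1}\ell(s)\dd s.
\end{equation}
To see this, put $\psi(s):=\cost(s_0,\chi(s_0);s,\chi(s))$ and $\psi(s_0):=0$. By the triangle inequality and \eqref{eqn:straight}, $\psi$ is finite and $\psi(s)-Cs$ is non-increasing for some $C$. Thus $\psi$ is differentiable almost everywhere and $\psi(s_1)\le\int\psi'$. The triangle inequality also gives $\psi'\le\ell$ almost everywhere.

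\textit{Step 3: Fr\'echet sub-gradients.} Let $(s,x)\in\UU$, $q\in\fre G(x)$, and let $w$ satisfy $\langle g-q,w\rangle=0$ for all $g\in\partial_CG(x)$. We claim that
\begin{equation}\label{eqn:frechet}
\Lambda(s,x,w)\le(|q+w|+\eps)^2.
\end{equation}
Consider any solution of $\dot\chi=q+w-g$ with $g(r)\in\partial_CG(\chi(r))$ and $\chi(0)=x$. By the chain rule (D5),
\[
\frac{\mathrm d}{\mathrm dr}\big(G(\chi)-\langle q,\chi\rangle\big)=\langle g-q,w\rangle-|\dot\chi-w|^2.
\]
The solutions are uniformly Lipschitz, and $\partial_CG$ is bounded with a closed graph. Hence $\langle g(r)-q,w\rangle\to0$ as $r\to0$, uniformly over the solutions. As $q$ is a Fr\'echet sub-gradient, the integral of the left-hand side over $[0,h]$ is at least $-o(h)$. It follows that $\int_0^h|\dot\chi-w|^2=o(h)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:first_order}
\sup_{r\le h}|\chi(r)-x-rw|=o(h),
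\end{equation}
again uniformly over the solutions.

Fix $\vartheta\in(0,1)$ and a small $h$. Let $\omega$ be a Borel map with $|\omega|\le\eps$ everywhere and $\omega=b-\nabla G$ almost everywhere. During a time $(1-\vartheta)h$, apply the control $v_t=q+w+\omega(u^{(t)})$. After the first step, the mean velocity is almost surely $q+w-\nabla G(u^{(t)})$. Take $h$ small enough for the supremum in \eqref{eqn:first_order} to be at most $\vartheta h$. By the closure property of Appendix~\ref{sec:subdifferentials}, if the starting point is close enough to $x$, then with probability tending to $1$ the scheme stays within $2\vartheta h$ of the line $r\mapsto x+rw$.

On this event, make a straight move to $x+hw$ during the remaining time $\vartheta h$. Its speed is at most $|w|+3$. For small $h$ the whole trajectory stays in $\UU$, so
\[
\cost(s,x;s+h,x+hw)\le h(|q+w|+\eps)^2+\vartheta h(L+|w|+3)^2.
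\]
Letting $h\to0$ and then $\vartheta\to0$ proves \eqref{eqn:frechet}.

\textit{Step 4: passing to the closure.} For $p\in\mathbb Q^d$, consider the definable set
\[
A_p:=\{x\in\R^d:\ \fre G(x)\cap\cB(p,\eps)\ne\varnothing\}.
\]
Let $\gamma:[s_0,s_1]\to\overline{A_p}$ be a definable $\mathcal C^1$ curve with graph in $\UU$. We claim that
\begin{equation}\label{eqn:closure}
\cost(s_0,\gamma(s_0);s_1,\gamma(s_1))\le\int_{s_0}^{s_1}(|\dot\gamma+p|+2\eps)^2\dd s.
\end{equation}
By (D2), there is a definable map $(\eta,s)\mapsto e_\eta(s)$, for $\eta\in(0,1)$, such that $|e_\eta(s)|\le\eta$ and $\gamma(s)+e_\eta(s)\in A_p$. By (D1), we can cut $[s_0,s_1]$ at a number of points bounded independently of $\eta$, including $s_0$ and $s_1$, so that the following holds on each remaining open interval. The map $e_\eta$ is $\mathcal C^1$ with monotone coordinates, and either $|\dot e_\eta|\le\sqrt\eta$ throughout, or $|\dot e_\eta|>\sqrt\eta$ throughout.

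The variation of $e_\eta$ on each interval is at most $2d\eta$, so intervals of the second kind have length at most $2d\sqrt\eta$. Let $E_\eta\subset[s_0,s_1]$ be the union of these intervals and of the open $\eta$-neighbourhoods of the cut points. Its measure is $O(\sqrt\eta)$, and for small $\eta$ its components have length at least $\eta$. Define a continuous map $\tilde e_\eta$ which equals $e_\eta$ outside $E_\eta$, vanishes at $s_0$ and $s_1$, and is affine on each component of $E_\eta$. It is $2$-Lipschitz and bounded by $\eta$.

The curve $\chi:=\gamma+\tilde e_\eta$ has the same end-points as $\gamma$, and its graph lies in $\UU$ for small $\eta$. For $s\notin E_\eta$, there is $q\in\fre G(\chi(s))$ with $|q-p|\le\eps$. By (D5), for almost every such $s$, all elements of $\partial_CG(\chi(s))$, including $q$, have the same scalar product with $\dot\chi(s)$. Step 3 therefore gives
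\[
\Lambda(s,\chi(s),\dot\chi(s))\le(|\dot\gamma(s)+p|+\sqrt\eta+2\eps)^2.
\]
On $E_\eta$, the local cost is bounded independently of $\eta$. Applying \eqref{eqn:integrate} and letting $\eta\to0$ proves \eqref{eqn:closure}.

\textit{Step 5: conclusion.} Partition each of the countably many sets $\overline{A_p}$ into finitely many definable $\mathcal C^1$ cells. For a cell $\mathcal M$, the set $\{s:u(s)\in\mathcal M\}$ has countably many isolated points. At its other points, $\dot u(s)$ is tangent to $\mathcal M$ whenever it exists. Thus, for almost every $s$ and every $p$ with $u(s)\in\overline{A_p}$, there is a definable $\mathcal C^1$ curve $\gamma$ in $\overline{A_p}$ with $\gamma(s)=u(s)$ and $\dot\gamma(s)=\dot u(s)$. By \eqref{eqn:closure} on $[s,s+h]$ and the definition of $\Lambda$,
\[
\Lambda(s,u(s),\dot u(s))\le(|\dot u(s)+p|+2\eps)^2.
\]
Let $p_0$ be a point of $\partial_LF(u(s))$ closest to $-\dot u(s)$. By the sum rule, there is $p_1\in\partial_LG(u(s))$ with $|p_1-p_0|\le\eps$. Choose $p\in\mathbb Q^d$ with $|p-p_1|<\eps$. Then $u(s)\in\overline{A_p}$ by the definition of $\partial_LG$. From \eqref{eqn:integrate}, we obtain
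\[
\cost(0,u(0);S,u(S))\le\int_0^S\big(\dist(-\dot u(s),\partial_LF(u(s)))+4\eps\big)^2\dd s.
\]
For small $\eps$ the right-hand side is less than $J$, so $J$ is admissible. Finally, if all the points $(t\alpha,u^{(t)})$ lie in $\UU$, then $\|u_\alpha-u\|_\infty\le\delta/2+\alpha\Lip(u)$, which is less than $\delta$ for small $\alpha$.
\end{proof}

\section{Background on Non-Smooth Analysis and Definability}\label{sec:background}

\subsection{Sub-Differentials}\label{sec:subdifferentials}

We use the following facts for Lipschitz functions $G,G'$ on $\R^d$ \citep[Chapters 8 to 10]{rw}. The sets $\partial_LG(x)\subset\partial_CG(x)$ are non-empty and compact, they are contained in $\cB(0,\Lip(G))$, and both maps have closed graphs. They contain $\nabla G(x)$ when it exists, and they contain $0$ at a local minimiser. One has $\partial_C(-G)=-\partial_CG$, as well as the \textit{sum rule} $\partial_L(G+G')\subset\partial_LG+\partial_LG'$, which also holds for $\partial_C$.

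We also use the following \textit{closure property}. Let $w\in\R^d$ and $\alpha_i\to0$. Suppose that sequences $(x_i^{(t)})_t$ with bounded starting points satisfy
\[
x_i^{(t)}=x_i^{(0)}+\alpha_i\sum_{l<t}\big(w-g_i^{(l)}\big)+o(1),\qquad g_i^{(l)}\in\partial_CG(x_i^{(l)}),
\]
uniformly in $t\le S/\alpha_i+1$. Then a subsequence of their interpolations converges uniformly on $[0,S]$ to a solution of $\dot x\in w-\partial_CG(x)$. This follows from the Arzel\`a--Ascoli theorem and the Convergence Theorem of \citet[Section 1.4]{aubin}. An exceptional first step of size $O(\alpha_i)$ is absorbed in the error term.

\subsection{Definable Functions}

An \textit{o-minimal structure} on the real field is a collection of subsets of the spaces $\R^k$, called \textit{definable}, with the following properties. It contains the semi-algebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ are the finite unions of points and intervals. A function is definable if its graph is, and a family is definable if it is jointly definable in the variable and the parameter. Sets described by first-order formulas in definable objects are definable. In particular, this holds for the gradient and the Fr\'echet sub-differential of a definable function.

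\begin{itemize}
\item[(D1)] A definable set is a finite disjoint union of $\mathcal C^1$ cells, which are sub-manifolds definably $\mathcal C^1$-diffeomorphic to open cubes or points. A definable function of one variable is $\mathcal C^1$ and monotone on each interval of a finite partition. In a definable family, the number of pieces is bounded uniformly in the parameter \citep[Chapters 3 and 7]{vdd}.
\item[(D2)] A definable family of non-empty sets has a definable selection \citep[Chapter 6]{vdd}.
\item[(D3)] If a sequence of functions taken from one definable family converges pointwise to a real-valued function, then the limit is definable. This is a consequence of the theorem of \citet{marker}; see \citet{vdd_limits}.
\item[(D4)] A definable family of sets has finite VC dimension \citep{laskowski}.
\item[(D5)] A definable locally Lipschitz function satisfies the chain rule \eqref{eqn:chain_rule} along every absolutely continuous curve \citep[Theorem 5.8]{davis}.
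\end{itemize}

\section{Suitable Neural Networks}\label{sec:NNs}

Consider a network $\widetilde T=h_l$ defined by
\[
h_0(u,x)=x,\qquad h_i(u,x)=\varsigma_i\Big(\sum_{k<i}A_{i,k}(u)h_k(u,x)+B_iu\Big),\quad1\le i\le l,
\]
where the maps $A_{i,k}$ and $B_i$ are linear. We take activations $\varsigma_i$ which are Lipschitz and definable in the real exponential field, a structure which is o-minimal by \citet{wilkie}. This includes ReLU, Leaky ReLU, max-pooling, sigmoid, hyperbolic tangent and softplus, and these may be mixed in one network. Let $\pi_r$ be the projection on a ball $\cB(0,r)$ of arbitrary radius, and set $T(u,x):=\widetilde T(\pi_r(u),x)$.

The loss \eqref{eqn:f} is then a finite minimum of definable functions, so Assumption~\ref{ass:definable} holds. By induction on the layers, there is a constant $C$ such that $\ell(x):=C(1+|x|)$ bounds $|T(u,x)|$, the Lipschitz constant of $T(\cdot,x)$, and the Jacobian computed by back-propagation. Since $2\ell(x)(\ell(x)+|y|)\le3\ell(x)^2+|y|^2$, we may take
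\[
\kappa(z):=\frac1n\sum_{k=1}^n\big(3\ell(x_k)^2+|y_k|^2\big).
\]
Back-propagation through the network and an optimal permutation gives an almost-everywhere gradient \citep{boltepauwels}, which is bounded by $\kappa$. If $\mu_x$ and $\mu_y$ are sub-Gaussian, then $\kappa$ has an exponential moment, and Assumption~\ref{ass:lipschitz} holds for $L$ large enough. This covers Gaussian inputs and all compactly supported measures.

\begin{remark}
As long as the iterates stay in $B(0,r)$, the scheme \eqref{eqn:SGD} for $T$ coincides with noised SGD for $\widetilde T$, with or without projection on the ball. Our trajectory results therefore describe these schemes as well, up to the time at which they approach the boundary. We do not treat motion along the boundary of the constraint.
\end{remark}

\end{document}
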